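\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\setlist[enumerate]{label=(\roman*)}

\title{A polynomial loss in the singular values of the ADRT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work estimates the singular values of the full, four-quadrant approximate
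discrete Radon transform (ADRT) of $N\times N$ images, $N=2^n$. Their root mean
square is $2\sqrt N$. We show that all but $o(N^2)$ of them are $o(\sqrt N)$,
and that for each fixed $x\in(0,1]$ the singular value of index
$\lceil xN^2\rceil$ is smaller than $\sqrt N$ by a power of $N$. It follows that
stationary multigrid cycles with boundedly many steps per grid, at most three
coarse-grid calls, and bounded filters and transfer operators need a power of
$N$ iterations, if they converge at all. This covers the iteration of Press and
disproves his complexity conjecture within this class. In the other direction,
we construct a left inverse of norm at most $N^{\log_2\log_2N+\cO(1)}$ that is
applied to accuracy $\eps$ in $\cO(N^2\log N\log\eps^{-1})$ operations.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 44A12, 65R10, 65F35, 15A18

\section{Introduction}

The Radon transform sends a function on the plane to its integrals over straight
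lines, and it is the standard model of computerized tomography. Its inversion is
only mildly ill-posed, since by the Fourier slice theorem it gains exactly half
a derivative \cite{Natterer}. For an image of $N\times N$ pixels summed in
$\cO(N)$ directions, this predicts that no singular value is much smaller than
$\sqrt N$. Computations with straight lines agree with the prediction
\cite[\S8]{Rim26}.

The approximate discrete Radon transform (ADRT), also called the fast Hough
transform, replaces straight lines by recursively defined digital lines
\cite{Brady,GD}. For $N=2^n$ it takes only $\cO(N^2\log N)$ additions. Its slopes
are divided into four quadrants. One quadrant already determines the image, by a
fast and exact formula \cite{Rim20}, and Li, Ren and Rim \cite{LRR} characterized
its range. That formula amplifies noise severely \cite{Oliva,Rim26}, as one
expects when only a limited range of angles is used. The full ADRT uses all
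angles, and its digital lines stay within $\cO(\log N)$ pixels of straight ones
\cite{KE,SK}. It is therefore natural to ask whether the full ADRT is as stable
as the transform it approximates.

We show that it is not, and that the failure involves almost the entire
spectrum. Let $\sigma_1\ge\dots\ge\sigma_{N^2}$ be the singular values of the
full ADRT in the Euclidean norms, with $N=2^n$, and put $x=k/N^2$. Their root
mean square is $2\sqrt N$. Our main result, Theorem~\ref{thm:main}, gives
absolute constants $c,C>0$ such that
\begin{equation}\label{eq:intro}
 \sigma_k\le 3x^{-1/2}N^{\frac12-cx^6}\quad(0<x\le1),
 \qquad
 \sigma_k\ge \tfrac14N^{\frac12-Cx^2}\quad(0<x\le\tfrac18).
\end{equation}
Moreover, for large $N$ the proportion of singular values above $\sqrt N/5$ lies
between constant multiples of $(\log N)^{-1/2}$ and $(\log N)^{-1/6}$. So the
ADRT is stable, at the scale $\sqrt N$, on only a vanishing fraction of its
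degrees of freedom. For example, at any fixed relative noise level, no estimator
of a white Gaussian image is asymptotically better in relative mean square error
than the zero image (Corollary~\ref{cor:noise}).

Press \cite{Press} was the first to invert the full ADRT numerically, by a
multigrid iteration. He observed a cost of $\cO(N^2\log^3N)$ and conjectured a
variant of cost $\cO(N^2\log^2N\log\eps^{-1})$; see the accounts in
\cite[\S1]{LRR} and \cite[\S1]{Rim26}. We deduce from \eqref{eq:intro} that his
iteration either fails to converge or needs a power of $N$ cycles
(Theorem~\ref{thm:mg}). The same holds for every stationary cycle with boundedly
many steps per grid, at most three coarse-grid calls, and bounded filters and
transfer operators. The conjecture is thus false for this class of methods. We
make no claim about Krylov acceleration.

The closest earlier work is that of Rim \cite{Rim26}. It builds on the
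level-by-level spectral decomposition of \cite{LORR}, whose fast inverse is
unstable for data outside the range. Rim constructs left inverses of cost
$\cO(N^{5/2}\log^{3/2}N/\sigma_{N^2})$ at fixed precision, whose noise
amplification is close to optimal in experiments. He measures
$\sigma_{N^2}\sim N^{1/4}$ and attributes the loss to aliasing at frequencies
near $2\pi/3$. To our knowledge no polynomial loss had been proved, even for the
smallest singular value. Our argument shows that the loss occurs at almost every
frequency. It starts from the Fourier block form used in \cite{Rim26}, and
follows a regularized determinant through the levels of the transform. Fischer's
inequality and van der Corput's averaging argument show that this determinant
keeps decreasing as long as a positive fraction of the singular values are large.

We also prove that $\sigma_{N^2}\ge\frac13(9n)^{-n}=N^{-\log_2\log_2N-\cO(1)}$,
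by constructing a left inverse that obeys the corresponding bound and costs
$\cO(N^2\log N\log\eps^{-1})$ operations (Theorem~\ref{thm:fast}). For a single
quadrant, the smallest singular value is at most $N^{-(1-o(1))\log_2N}$. These
results are asymptotic, and we have not optimized the constants. They leave open
the gap between the exponents in \eqref{eq:intro}, and whether $\sigma_{N^2}$ is
bounded below by a fixed power of $N$.

\section{Digital lines and the ADRT}

This section fixes notation and collects facts that are essentially known
\cite{Brady,GD,KE,Rim26}. Let $I_m:=\{0,\dots,m-1\}$ and $N:=2^n$ with $n\ge1$.
An image is a function on $I_N\times I_N$, extended by zero to $\ZZ^2$. Norms are
Euclidean norms and the operator norms they induce, and $\|\cdot\|_F$ is the
Frobenius norm. The singular values of a matrix $X$ are
$\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\nu(X,t)$ is the number of them that
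exceed $t$. The letters $c,C$ denote positive absolute constants, which may
change from line to line.

\begin{definition}
Let $d_0(0,0):=0$, and for $t,j\in I_{2^m}$ and $u,v\in\{0,1\}$ let
\[
 d_{m+1}(2t+v,\,2^mu+j):=d_m(t,j)+u(t+v).
\]
The \emph{digital line} of height $h\in\ZZ$ and slope $s\in I_N$ is the set
$\{(h+d_n(s,j),j):j\in I_N\}$.
\end{definition}

For $a\ge1$ put
$w_a(s):=\lfloor s/2^{a-1}\rfloor-\lfloor s/2^a\rfloor=\lfloor s/2^a+\frac12\rfloor$,
and write $j_b$ for the binary digits of $j$.

\begin{lemma}
For $s,t,j\in I_{2^m}$ and $u,v\in I_{2^\ell}$,
\begin{align}
 d_m(s,j)&=\sum_{b\in I_m}j_b\,w_{m-b}(s),\label{eq:closed}\\
 d_{m+\ell}(2^\ell t+v,\,2^mu+j)&=d_m(t,j)+tu+d_\ell(v,u).\label{eq:split}
\end{align}
\end{lemma}

\begin{proof}
The number $w_a(2^\ell t+v)$ equals $w_{a-\ell}(t)$ if $a>\ell$, and
$2^{\ell-a}t+w_a(v)$ if $a\le\ell$. The case $\ell=1$ gives \eqref{eq:closed} by
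induction on $m$. The general case, inserted in \eqref{eq:closed}, gives
\eqref{eq:split}.
\end{proof}

In particular $0\le d_n(s,j)\le s$ and $d_n(s,N-1-j)=s-d_n(s,j)$.

\begin{definition}
The four \emph{quadrants} of an image $f$ are
\[
 Q_1[f](h,s):=\sum_{j\in I_N}f(h+d_n(s,j),j),\qquad
 Q_2[f](h,s):=\sum_{j\in I_N}f(h-d_n(s,j),j),
\]
and $Q_3[f]:=Q_1[f^T]$, $Q_4[f]:=Q_2[f^T]$, where $f^T(i,j):=f(j,i)$. Only lines
that meet the square are kept. The \emph{full ADRT} is
$R^n[f]:=(Q_1[f],\dots,Q_4[f])$, and we write $\sigma_k:=\sigma_k(R^n)$.
\end{definition}

Up to a relabeling of the data, this is the usual definition by flips and
rotations. The four quadrants have the same singular values. For each quadrant
and slope the heights run over fewer than $2N$ consecutive integers, and there
are at most $6N^2$ data in all. Every pixel lies on one line of each slope in
each quadrant, so
\begin{equation}\label{eq:frob}
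 \sum_{k=1}^{N^2}\sigma_k^2=\|R^n\|_F^2=4N^3.
\end{equation}

\subsection{Fourier transform in the height}

For real $\theta$ put $z:=e^{\ii\theta}$ and
\[
 A_m(\theta):=\big(z^{d_m(s,j)}\big)_{s,j\in I_{2^m}},\qquad
 F(\theta):=\Big(\sum_{h}f(h,j)z^{-h}\Big)_{j\in I_N}.
\]
For data $g_q$ in one quadrant put
$\hat g_q(\theta):=(\sum_hg_q(h,s)z^{-h})_{s\in I_N}$. If $g_q=Q_q[f]$, then
\begin{equation}\label{eq:fiber}
 \hat g_1(\theta)=A_n(\theta)F(\theta),\qquad
 \hat g_2(\theta)=A_n(-\theta)F(\theta).
\end{equation}
For any $\theta_0$, let $\theta_k:=\theta_0+\pi k/N$. Parseval's identity on $2N$
points gives
\begin{equation}\label{eq:parseval}
 \|f\|^2=\frac1{2N}\sum_{k\in I_{2N}}\|F(\theta_k)\|^2,\qquad
 \|g_q\|^2=\frac1{2N}\sum_{k\in I_{2N}}\|\hat g_q(\theta_k)\|^2 .
\end{equation}
Let $\Theta:=\{2\pi k/N:-N/2<k\le N/2\}$. We use $\EE$ and $\PP$ for the uniform
distribution of $\theta$ on $(0,2\pi)$.

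\begin{lemma}\label{lem:reduce}
For all $t>0$ and $1\le k\le N^2$,
\[
 \nu(R^n,2t)\le8N\,\EE\,\nu(A_n(\theta),t),\qquad
 \sigma_k\ge2^{-1/2}\,\sigma_k\Big(\bigoplus_{\theta\in\Theta}A_n(\theta)\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fiber} and \eqref{eq:parseval}, $Q_1$ has the singular values of a
restriction of $\bigoplus_kA_n(\theta_k)$ to a subspace. Hence
$\nu(Q_1,t)\le\sum_k\nu(A_n(\theta_k),t)$, and averaging over $\theta_0$ bounds
this by $2N\,\EE\,\nu(A_n(\theta),t)$. Each quadrant satisfies
$\|Q_q[f]\|\le t\|f\|$ on a subspace of codimension $\nu(Q_1,t)$. On the
intersection of these four subspaces $\|R^n[f]\|\le2t\|f\|$, which proves the
first bound.

For the second, take $\theta_0=0$ and keep only the even $k$ in the second
identity of \eqref{eq:parseval}. This gives
$\|R^n[f]\|^2\ge\frac1{2N}\sum_{\theta\in\Theta}\|A_n(\theta)F(\theta)\|^2$, and
the map $f\mapsto N^{-1/2}(F(\theta))_{\theta\in\Theta}$ is unitary.
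\end{proof}

\subsection{Exact inverse}

The next lemma is the Fourier form of the inversion formula of \cite{Rim20}; see
\cite[Lemma 3.1, Proposition 3.3]{Rim26}.

\begin{lemma}\label{lem:exact}
For $0<|\theta|\le\pi$,
\[
 |\det A_n(\theta)|=|1-z|^{nN/2},\qquad
 \|A_n(\theta)^{-1}\|\le\big(2\sin\tfrac{|\theta|}4\big)^{-n},
\]
and $A_n(\theta)^{-1}$ can be applied in $\cO(N\log N)$ operations.
\end{lemma}

\begin{proof}
By the recursion for $d_m$, the matrix $A_{m+1}$ is $A_m\oplus A_m$ followed, up
to permutations, by the direct sum of the blocks
$\left(\begin{smallmatrix}1&z^t\\1&z^{t+1}\end{smallmatrix}\right)$,
$t\in I_{2^m}$. Each block has determinant of modulus $|1-z|$ and singular values
$2\cos\frac{\theta}4$ and $2\sin\frac{|\theta|}4$. All claims follow by
induction.
\end{proof}

\section{Singular values}\label{sec:sv}

This section proves \eqref{eq:intro}. We first work at one frequency, then
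average over the frequency, and finally return to square images by
Lemma~\ref{lem:reduce}.

Fix $\lambda\ge1$ and a frequency $\theta$ with $\theta/\pi$ irrational, and put
$\psi:=\theta/2$. Let $\tau$ denote the trace divided by the dimension. Define
\[
 X_m:=2^{-m/2}A_m(\theta),\qquad K_m:=X_m^*X_m,\qquad
 Y_m:=\lambda X_m(\Id+\lambda K_m)^{-1}X_m^*,
\]
\[
 \Phi_m:=\tau\log(\Id+\lambda K_m),\qquad y_m:=\tau(Y_m).
\]
The diagonal entries of $K_m$ equal $1$. If $\mu$ runs over the eigenvalues of
$K_m$, those of $Y_m$ are $\lambda\mu/(1+\lambda\mu)$. Thus $0\le Y_m\le\Id$, and
$y_m$ controls the proportion of large singular values:
\begin{equation}\label{eq:count}
 \nu\big(A_n(\theta),\sqrt{N/\lambda}\big)\le2Ny_n .
\end{equation}
Also $\Phi_0=\log(1+\lambda)$ and $\Phi_m\ge0$. We will show that $\Phi_m$
decreases at a definite rate as long as $y_m$ is not small.

\subsection{A determinant inequality}

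Let $Z:=\operatorname{diag}(z^t)_{t\in I_{2^m}}$. Divide $K_{m+\ell}$ into blocks
of size $2^m$, indexed by $u,u'\in I_{2^\ell}$. By \eqref{eq:split}, the sum over
the slopes $2^\ell t+v$ factors into a sum over $v$ and a sum over $t$, so that
\begin{equation}\label{eq:block}
 \big[K_{m+\ell}\big]_{u,u'}=K_\ell(u,u')\,X_m^*Z^{u'-u}X_m .
\end{equation}
A level-by-level recursion for such twisted Gram matrices is used in
\cite[Lemma 5.3]{Rim26}. The diagonal blocks in \eqref{eq:block} all equal $K_m$.
For an integer $r\ge0$ define
\[
 \gamma_m(r):=\tau(Z^{-r}Y_mZ^rY_m)\ge0,\qquad
 V_\ell(r):=2^{-\ell}\sum_{0\le u<2^\ell-r}|K_\ell(u,u+r)|^2 .
\]

\begin{lemma}\label{lem:det}
The sequence $y_m$ is non-increasing, and for $m\ge0$ and $\ell,r\ge1$,
\[
 \Phi_m-\Phi_{m+\ell}\ge\tfrac12V_\ell(r)\,\gamma_m(r).
\]
\end{lemma}

\begin{proof}
The trace of a concave function of a Hermitian matrix does not decrease when the
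off-diagonal blocks are deleted \cite{Bhatia}. Applied to
$\mu\mapsto\lambda\mu/(1+\lambda\mu)$ and $K_{m+1}$, this gives
$y_{m+1}\le y_m$.

Put $G:=\Id+\lambda K_m$. The principal submatrix of $\Id+\lambda K_{m+\ell}$ on
the two blocks $u$ and $u+r$ has determinant $(\det G)^2\det(\Id-E^*E)$, where
\[
 E:=\lambda K_\ell(u,u+r)\,G^{-1/2}X_m^*Z^rX_mG^{-1/2}.
\]
This submatrix is positive definite, hence so is $\Id-E^*E$, and
\[
 \log\det(\Id-E^*E)\le-\tr E^*E=-2^m|K_\ell(u,u+r)|^2\gamma_m(r).
\]
Fischer's inequality \cite{HJ} states that the determinant of a positive definite
matrix is at most the product of the determinants of its diagonal blocks, for any
partition of the indices. So for any family $\mathcal M$ of disjoint pairs
$\{u,u+r\}\subset I_{2^\ell}$,
\[
 2^\ell\Phi_{m+\ell}\le2^\ell\Phi_m
 -\gamma_m(r)\sum_{\{u,u+r\}\in\mathcal M}|K_\ell(u,u+r)|^2 .
\]
The pairs $\{u,u+r\}$ split into two such families according to the parity of
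$\lfloor u/r\rfloor$. Averaging the two inequalities proves the lemma.
\end{proof}

\subsection{Correlation lemma}

The next lemma shows that columns of $A_\ell(\theta)$ at a given distance cannot
all be orthogonal. It rests on the fact that the recursion for digital lines has
the same form as the addition formula for the sine.

\begin{lemma}\label{lem:corr}
For $\ell\ge1$ and $1\le r\le2^{\ell-1}$,
\[
 V_\ell(r)\ge4^{-\ell}\cot^2\psi\,\sin^2(r\psi).
\]
\end{lemma}

\begin{proof}
Since $d_1(t,j)=tj$, formula \eqref{eq:block} with $m=1$ gives
\[
 |K_{\ell+1}(2u+j,\,2u'+j')|=|K_\ell(u,u')|\,\big|\cos\big((u'-u+j'-j)\psi\big)\big|,
 \qquad j,j'\in\{0,1\}.
\]
Let $r\ge1$, $r':=\lfloor r/2\rfloor$ and $r'':=\lceil r/2\rceil$. There are two
choices of $(j,j')$ that allow $2(u'-u)+j'-j=r$. One has $u'-u=r'$ and the other
has $u'-u=r''$. In both cases $u'-u+j'-j=r-(u'-u)$. Therefore
\begin{equation}\label{eq:Vrec}
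 V_{\ell+1}(r)=\tfrac12V_\ell(r')\cos^2(r''\psi)+\tfrac12V_\ell(r'')\cos^2(r'\psi),
 \qquad\ell\ge0 .
\end{equation}
As $V_\ell(0)=1$, we get $V_\ell(1)\ge\frac12\cos^2\psi$ for all $\ell\ge1$. This
proves the claim for $r=1$, and in particular for $\ell=1$.

Suppose the claim holds for $\ell$, and let $2\le r\le2^\ell$. Then
$1\le r'\le r''\le2^{\ell-1}$. By \eqref{eq:Vrec} and the Cauchy--Schwarz
inequality,
\begin{align*}
 V_{\ell+1}(r)^{1/2}
 &\ge\tfrac12\Big(V_\ell(r')^{1/2}|\cos(r''\psi)|+V_\ell(r'')^{1/2}|\cos(r'\psi)|\Big)\\
 &\ge2^{-\ell-1}|\cot\psi|\,\Big(|\sin(r'\psi)\cos(r''\psi)|+|\sin(r''\psi)\cos(r'\psi)|\Big)\\
 &\ge2^{-\ell-1}|\cot\psi|\,|\sin(r\psi)|.\qedhere
\end{align*}
\end{proof}

\subsection{Decay of $y_n$}

It remains to find an $r$ for which $\gamma_m(r)$ is not too small. We know
little about $Y_m$, but many conjugates of a matrix with large trace cannot be
mutually orthogonal. This is van der Corput's argument
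\cite[Ch.~1, \S3]{KN}, applied to matrices. Put
\[
 T_M:=\tan^2\psi\,\sum_{r=1}^{M-1}\frac1{\sin^2(r\psi)} .
\]

\begin{lemma}\label{lem:drop}
Let $M=2^{\ell-1}$ with $\ell\ge2$. If $My_m\ge2$, then
\[
 \Phi_m-\Phi_{m+\ell}\ge\frac{y_m}{16M^2T_M}.
\]
\end{lemma}

\begin{proof}
The Hermitian matrix $W:=\sum_{u\in I_M}Z^uY_mZ^{-u}$ has $\tau(W)=My_m$. Since
$\gamma_m(0)=\tau(Y_m^2)\le y_m$,
\[
 M^2y_m^2\le\tau(W^2)=\sum_{u,u'\in I_M}\gamma_m(|u-u'|)
 \le My_m+2M\sum_{r=1}^{M-1}\gamma_m(r).
\]
Hence $\sum_{r=1}^{M-1}\gamma_m(r)\ge y_m/2$. On the other hand,
Lemmas~\ref{lem:det} and~\ref{lem:corr} give, for $1\le r<M$,
\[
 \gamma_m(r)\le8M^2\,\frac{\tan^2\psi}{\sin^2(r\psi)}\,(\Phi_m-\Phi_{m+\ell}).
\]
Summing over $r$ finishes the proof.
\end{proof}

Since $\Phi_m$ can decrease by at most $\log(1+\lambda)$ in total,
Lemma~\ref{lem:drop} already shows that $y_n\to0$ whenever $\theta/\pi$ is
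irrational. Some condition on $\theta$ is needed, because $A_n(\pi)$ is a
Hadamard matrix. We now average over $\theta$.

\begin{lemma}\label{lem:mean}
For $n\ge1$ and $\lambda\ge1$, let $\delta:=\log(1+\lambda)/n$. Then
$\EE\,y_n\le C\delta^{1/6}$.
\end{lemma}

\begin{proof}
We first bound the tail of $T_M$. For each $r\ge1$ the angle $r\psi$ is uniformly
distributed modulo $\pi$, so $\EE\min\{\sin^{-2}(r\psi),t\}\le C\sqrt t$ for all
$t>0$. By Markov's inequality,
\[
 \PP\Big(\sum_{r=1}^{M-1}\sin^{-2}(r\psi)\ge t\Big)
 \le\frac1t\sum_{r=1}^{M-1}\EE\min\{\sin^{-2}(r\psi),t\}\le CMt^{-1/2}.
\]
Also $\PP(\tan^2\psi\ge a)\le Ca^{-1/2}$. Taking $a=\sqrt t/M$, we obtain
\begin{equation}\label{eq:tail}
 \PP(T_M\ge t)\le Ca^{-1/2}+CM(a/t)^{1/2}\le C(M^2/t)^{1/4}.
\end{equation}

Now let $0<\eta\le1$, and let $M=2^{\ell-1}$ be the power of two in
$[2/\eta,4/\eta)$. Note that $2\le\ell\le M$. We claim that
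\begin{equation}\label{eq:level}
 \PP(y_n\ge\eta)\le C(\delta\eta^{-6})^{1/4}.
\end{equation}
If $\ell>n$, then $\delta\ge(\log2)/\ell\ge c\eta$, and \eqref{eq:level} is
trivial. Suppose $\ell\le n$ and $y_n\ge\eta$. By Lemma~\ref{lem:det},
$y_m\ge\eta$ for all $m\le n$. So Lemma~\ref{lem:drop} applies at $m=p\ell$ for
$0\le p<\lfloor n/\ell\rfloor$. There are at least $n/(2\ell)$ such $p$, and
summing over them gives
\[
 \frac n{2\ell}\cdot\frac\eta{16M^2T_M}\le\Phi_0=n\delta .
\]
Thus $T_M\ge\eta/(32M^2\ell\delta)$. Since $\ell\le M<4/\eta$, the claim
\eqref{eq:level} follows from \eqref{eq:tail}. Finally, for any $\eta_0>0$,
\[
 \EE\,y_n\le\eta_0+C\delta^{1/4}\int_{\eta_0}^\infty\eta^{-3/2}\,d\eta
 =\eta_0+2C\delta^{1/4}\eta_0^{-1/2},
\]
and we take $\eta_0=\delta^{1/6}$.
\end{proof}

\subsection{Singular values of $R^n$}

\begin{theorem}[Singular values of the full ADRT]\label{thm:main}
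There are absolute constants $c,C>0$ such that the following hold for all
$N=2^n$, $n\ge1$, and $1\le k\le N^2$, with $x:=k/N^2$.
\begin{enumerate}
\item For every $\lambda\ge1$,
\[
 \nu\big(R^n,2\sqrt{N/\lambda}\big)\le CN^2\Big(\frac{\log(1+\lambda)}n\Big)^{1/6}.
\]
\item $\sigma_k\le3x^{-1/2}N^{\frac12-cx^6}$. In particular
$\sigma_{N^2}\le3N^{\frac12-c}$.
\item If $x\le\frac18$, then $\sigma_k\ge\frac14N^{\frac12-Cx^2}$.
\item If $x\le1-\frac2N$, then $\sigma_k\ge2^{-1/2}N^{-\log_2(2/(1-x))}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:reduce} and \eqref{eq:count}, the left side is at most
$16N^2\,\EE\,y_n$. Now apply Lemma~\ref{lem:mean}.

(ii) Let $C$ be the constant in (i), let $c_1:=(2C)^{-6}$, and put
$\lambda:=\frac12e^{c_1x^6n}$. If $\lambda\ge1$, then
$\log(1+\lambda)\le c_1x^6n$. By (i), at most $k/2$ singular values exceed
$2\sqrt{N/\lambda}$, so $\sigma_k\le2\sqrt{N/\lambda}$. If $\lambda<1$, then
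\eqref{eq:frob} gives $\sigma_k\le2\sqrt{N/x}\le2\sqrt{N/(x\lambda)}$. In both
cases $\sigma_k\le2\sqrt2\,x^{-1/2}\sqrt N\,e^{-c_1x^6n/2}$.

(iii) Here $\theta$ is any frequency with $z\ne1$. By Lemma~\ref{lem:exact},
$\tau\log K_n=n\log|\sin\psi|$. Since $\tau\log^+K_n\le\tau(K_n)=1$, the negative
part of the logarithm satisfies $\tau\log^-K_n\le1-n\log|\sin\psi|$. By Markov's
inequality, at least $N/2$ singular values of $A_n(\theta)$ are at least
$e^{-1}\sqrt N\,|\sin\psi|^n$.

At least $2xN$ frequencies in $\Theta$ lie within $4\pi x$ of $\pi$, modulo
$2\pi$. For these $|\sin\psi|\ge\cos(2\pi x)\ge2^{-Cx^2}$. Together they supply
at least $k$ singular values, and Lemma~\ref{lem:reduce} gives the claim, as
$\sqrt2\,e<4$.

(iv) Let $\beta:=\pi(1-x)/2$. At most $\beta N/\pi+1\le(1-x)N$ frequencies in
$\Theta$ have $|\theta|<\beta$. By Lemma~\ref{lem:exact}, each of the others
supplies $N$ singular values that are at least $(\beta/\pi)^n$. Apply
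Lemma~\ref{lem:reduce} again.
\end{proof}

Taking $\lambda=100$ in (i), and $x$ a small multiple of $n^{-1/2}$ in (iii), we
find for large $N$ that
\[
 cN^2n^{-1/2}\le\nu(R^n,\sqrt N/5)\le CN^2n^{-1/6}.
\]
Taking $\lambda=n$ in (i) shows that all but $o(N^2)$ singular values are
$o(\sqrt N)$. By (ii) and (iv), for each fixed $x\in(0,1)$ the ratio
$\sigma_{\lceil xN^2\rceil}/\sqrt N$ eventually lies between two negative powers
of $N$.

\section{Inversion}

We draw two consequences of Theorem~\ref{thm:main} for the inversion of the ADRT,
and then construct a fast inverse.

\subsection{Noisy data}

If the pixels of $f$ are independent standard Gaussians, then by \eqref{eq:frob}
the entries of $R^n[f]$ have mean square of order $N$. So the parameter $\eps$
below is a relative noise level.

\begin{corollary}\label{cor:noise}
Let $f$ and $\xi$ have independent standard Gaussian entries, and let
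$g=R^n[f]+\eps\sqrt N\,\xi$ with $0<\eps\le1$. Every estimator $\tilde f(g)$,
linear or not, has
\[
 \frac{\text{\rm mean of }\|\tilde f(g)-f\|^2}{\text{\rm mean of }\|f\|^2}
 \ge1-C\Big(\frac{\log(1+n/\eps^2)}n\Big)^{1/6}.
\]
The right side tends to $1$ if $\eps=N^{-o(1)}$.
\end{corollary}

\begin{proof}
The best estimator is the conditional mean of $f$ given $g$. Its mean square
error is $N^2-\sum_k\sigma_k^2/(\sigma_k^2+\eps^2N)$. Take $\lambda=n/\eps^2$. The
terms with $\sigma_k\le2\sqrt{N/\lambda}$ are at most $4/n$ each. The others are
at most $1$ each, and Theorem~\ref{thm:main}(i) bounds their number.
\end{proof}

\subsection{Multigrid iterations}

\begin{definition}\label{def:mg}
A \emph{bounded multigrid cycle} is a family of linear maps $B^n$, $n\ge n_0$,
from data to images on the grid of size $2^n$, for which there is a constant
$\Lambda$ with the following property. For $n>n_0$, the image $B^n[g]$ is
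obtained from $f=0$ by at most $\Lambda$ corrections
\[
 f\leftarrow f+J\big[g-R^n[f]\big],\qquad
 J=N^{-1}H(R^n)^TW\quad\text{or}\quad J=PB^{n-1}S,
\]
and at most three of these are of the second kind. The filters $H,W$ and the
transfer operators $P,S$ are arbitrary linear maps of norm at most $\Lambda$.
They may depend on $n$ and on the step. The map $B^{n_0}$ is arbitrary.
\end{definition}

This includes V-cycles and W-cycles. The approximate inverse of Press
\cite{Press} makes one correction of the second kind, followed by one of the
first kind in which $H$ is a normalized $3\times3$ high-pass filter. The
stationary iteration $f\leftarrow f+B^n[g-R^n[f]]$ multiplies the error by
$\Id-B^nR^n$ in each cycle.

\begin{theorem}\label{thm:mg}
There is an absolute constant $c>0$ such that every bounded multigrid cycle
satisfies
\[
 \text{\rm spectral radius of }(\Id-B^nR^n)\ \ge\ 1-C_BN^{-c}
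 \qquad(n>n_0),
\]
where $C_B$ does not depend on $n$. Hence, for large $N$, at least
$N^c/(2C_B)$ cycles are needed to halve the error for all images.
\end{theorem}

\begin{proof}
Put $\cL(X):=\sum_k\log^+\sigma_k(X)=\max_{k\ge0}\log\prod_{i\le k}\sigma_i(X)$.
Horn's inequality \cite{Bhatia} states that
$\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$. It gives
$\cL(XY)\le\cL(X)+\cL(Y)$. If $X$ has at most $d$ rows, then also
\[
 \cL(X)\le\|X\|_F^2,\qquad\cL(X)\le d\log^+\|X\|,\qquad
 \cL(\Id+X)\le\cL(X)+d\log2,
\]
the last for square $X$, because $\sigma_k(\Id+X)\le1+\sigma_k(X)$.

Normalize by $\bar R:=N^{-1/2}R^n$, $\bar B^n:=N^{1/2}B^n$ and
$\bar J:=N^{1/2}J$. On pairs $(f,N^{-1/2}g)$, which form a space of dimension at
most $7N^2$, one correction acts as the matrix
\[
 U:=\Id+\begin{pmatrix}\bar J\\0\end{pmatrix}\begin{pmatrix}-\bar R&\Id\end{pmatrix}.
\]
Since $\|\bar R\|_F^2=4N^2$, we have $\cL(U)\le\cL(\bar J)+\cO(N^2)$. A correction
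of the first kind has $\bar J=H\bar R^TW$, so $\cL(\bar J)=\cO(N^2)$. One of the
second kind has $\bar J=\sqrt2\,P\bar B^{n-1}S$, so
$\cL(\bar J)\le\cL(\bar B^{n-1})+\cO(N^2)$. The implied constants depend only on
$\Lambda$. As $\bar B^n$ is a block of the product of the matrices $U$,
\[
 \cL(\bar B^n)\le3\cL(\bar B^{n-1})+\cO(4^n),
 \qquad\text{and hence}\qquad\cL(\bar B^n)=\cO(N^2).
\]

By Theorem~\ref{thm:main}(ii), with the constant $c$ given there,
\[
 \frac1{N^2}\sum_{k=1}^{N^2}\log\sigma_k(\bar R)\le\log3+\frac12-\frac c7\log N .
\]
Horn's inequality now gives
\[
 |\det(B^nR^n)|\le e^{\cL(\bar B^n)}\prod_{k=1}^{N^2}\sigma_k(\bar R)
 \le\big(C_BN^{-c/7}\big)^{N^2}.
\]
So $B^nR^n$ has an eigenvalue of modulus at most $C_BN^{-c/7}$. This proves the
first claim, after renaming $c$. The second follows because the norm of the $r$th
power of a matrix is at least the $r$th power of its spectral radius.
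\end{proof}

\subsection{A fast inverse}

The exact inverse of Lemma~\ref{lem:exact} is worst at low frequencies. But at
frequencies below $1/\log N$ the digital lines are close enough to straight for
the Fourier slice theorem to be used. We combine the two, taking at low
frequencies the nearest-neighbor form of direct Fourier reconstruction
\cite{Natterer}.

Let $\Omega:=1/(4n)$, and let
$\hat f(\theta,\phi):=\sum_jF(\theta)_je^{-\ii\phi j}$ be the discrete Fourier
transform of $f$ on $\Theta^2$. Given data $g=(g_1,\dots,g_4)$, define
$\Gamma(\theta,\phi)$ for $(\theta,\phi)\in\Theta^2$ with $|\phi|\le|\theta|$ by
two rules.
\begin{enumerate}[label=(\alph*)]
\item If $|\theta|>\Omega$, let
$\Gamma(\theta,\phi):=\sum_j\big(A_n(\theta)^{-1}\hat g_1(\theta)\big)_je^{-\ii\phi j}$.
\item If $|\theta|\le\Omega$, let $\alpha:=|\phi/\theta|$, with $\alpha:=0$ at the
origin, and $s:=\min\{\lfloor\alpha N\rfloor,N-1\}$. Let
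$\Gamma(\theta,\phi):=\hat g_q(\theta)_s$, where $q=1$ if $\theta\phi\le0$ and
$q=2$ otherwise.
\end{enumerate}
For $|\phi|>|\theta|$, use the same rules with $\theta$ and $\phi$ exchanged and
with $g_3,g_4$ in place of $g_1,g_2$. Let $B_*[g]$ be the image whose discrete
Fourier transform is $\Gamma$.

\begin{lemma}\label{lem:approx}
The map $B_*$ can be applied in $\cO(N^2\log N)$ operations, and
\[
 \|\Id-B_*R^n\|\le\tfrac12,\qquad\|B_*\|\le\sqrt2\,(9n)^n .
\]
\end{lemma}

\begin{proof}
The cost follows from Lemma~\ref{lem:exact} and the fast Fourier transform.

Let $g=R^n[f]$. By \eqref{eq:fiber}, rule (a) returns $\hat f$ exactly. Fix
$\theta$ with $|\theta|\le\Omega$. Rule (b) gives
\[
 \Gamma(\theta,\phi)=\sum_jF(\theta)_j\,e^{-\ii\phi j}\,e^{\pm\ii\theta(d_n(s,j)-\alpha j)},
\]
where $s$, $\alpha$ and the sign depend on $\phi$ but not on $j$. By
\eqref{eq:closed},
\[
 d_n(s,j)-\alpha j=\sum_{b\in I_n}j_b\big(w_{n-b}(s)-2^b\alpha\big),\qquad
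 |w_{n-b}(s)-2^b\alpha|\le\tfrac12+2^b/N\le1 .
\]
So the last exponential equals $\prod_b(1+j_b\beta_b(\phi))$ with
$|\beta_b(\phi)|\le\Omega$. Expanding the product,
\[
 \Gamma(\theta,\phi)-\hat f(\theta,\phi)
 =\sum_{\emptyset\ne\mathcal B\subset I_n}\ \prod_{b\in\mathcal B}\beta_b(\phi)
 \sum_j\Big(F(\theta)_j\prod_{b\in\mathcal B}j_b\Big)e^{-\ii\phi j}.
\]
By Parseval's identity, the term $\mathcal B$ has norm at most
$\Omega^{|\mathcal B|}\sqrt N\,\|F(\theta)\|$ as a function of $\phi$. The sum
therefore has norm at most
\[
 \big((1+\Omega)^n-1\big)\sqrt N\,\|F(\theta)\|\le(e^{1/4}-1)\sqrt N\,\|F(\theta)\|.
\]
We square, sum over $\theta$, and add the same bound for the region
$|\phi|>|\theta|$. Using $\sum_{\theta\in\Theta}\|F(\theta)\|^2=N\|f\|^2$, we get
\[
 \|B_*R^n[f]-f\|^2=N^{-2}\|\Gamma-\hat f\|^2\le2(e^{1/4}-1)^2\|f\|^2\le\tfrac14\|f\|^2 .
\]

Now let $g$ be arbitrary, and fix $\theta$. If $|\theta|>\Omega$, then
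$\|A_n(\theta)^{-1}\|\le(9n)^n$ by Lemma~\ref{lem:exact}. So rule (a) contributes
at most $N(9n)^{2n}\|\hat g_1(\theta)\|^2$ to $\|\Gamma\|^2$. In rule (b),
distinct values of $\alpha N$ differ by at least $2$, so each pair $(q,s)$ is used
at most once. It contributes at most
$\|\hat g_1(\theta)\|^2+\|\hat g_2(\theta)\|^2$. The region $|\phi|>|\theta|$ is
treated in the same way. By \eqref{eq:parseval},
$\sum_{\theta\in\Theta}\|\hat g_q(\theta)\|^2\le2N\|g_q\|^2$. Hence
$\|B_*[g]\|^2=N^{-2}\|\Gamma\|^2\le2(9n)^{2n}\|g\|^2$.
\end{proof}

\begin{theorem}\label{thm:fast}
The map $L:=(B_*R^n)^{-1}B_*$ is a left inverse of $R^n$ with
$\|L\|\le3(9n)^n$. For any data $g$ and $0<\eps\le\frac12$, the image $L[g]$ is
computed to relative accuracy $\eps$ in $\cO(N^2\log N\log\eps^{-1})$ exact
arithmetic operations. Moreover,
\[
 \tfrac13N^{-\log_2(9\log_2N)}\le\sigma_{N^2}\le3N^{\frac12-c},
\]
and if $\hat f$ vanishes on $\Theta^2$ outside $[-\Omega,\Omega]^2$, then
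$\|R^n[f]\|\ge\sqrt{N/8}\,\|f\|$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:approx}, $\|(B_*R^n)^{-1}\|\le2$. This bounds $\|L\|$, and
$\sigma_{N^2}\ge1/\|L\|$. The upper bound on $\sigma_{N^2}$ is
Theorem~\ref{thm:main}(ii). The iterates $f_0:=0$ and
$f_{r+1}:=f_r+B_*[g-R^n[f_r]]$ satisfy $L[g]-f_r=(\Id-B_*R^n)^rL[g]$, so their
relative error is at most $2^{-r}$.

For the last claim, rule (a) returns zero when $g=R^n[f]$. The final estimate in
the proof of Lemma~\ref{lem:approx} then becomes
$\|B_*[g]\|^2\le2N^{-1}\|g\|^2$, while $\|B_*[g]\|\ge\frac12\|f\|$.
\end{proof}

Thus the ADRT loses no power of $N$ on images whose bandwidth is at most
$1/(4\log_2N)$. By Theorem~\ref{thm:main}(ii), it does lose one on the images of
any fixed bandwidth, since these form a subspace of dimension proportional to
$N^2$. The bound on $\|L\|$ is large at practical sizes, and we do not propose
$L$ as a replacement for the slower inverses of \cite{Rim26}.

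\begin{remark}
No bound like that of Theorem~\ref{thm:fast} holds for one quadrant. The
following image quantifies the polynomial growth found in \cite{LRR} and the pole
discussed in \cite[\S3.3]{Rim26}. Let $p:=\lfloor(N-1)/n\rfloor$, let $v$ be the
coefficient sequence of $(1+\zeta+\dots+\zeta^{p-1})^n$, and let $|j|$ be the
binary digit sum of $j$. Then $f(i,j):=(-1)^{|j|}v(i-|j|)$ is supported in the
square, and $\|f\|=\sqrt N\|v\|\ge p^n$. With $(\mathsf Ev)(h):=v(h+1)$, formula
\eqref{eq:closed} gives
\[
 Q_1[f](\cdot,s)=\prod_{a=1}^n\big(\Id-\mathsf E^{\,w_a(s)-1}\big)v .
\]
If $2^{a-1}\le s<2^a$, then $w_a(s)=1$ and the product vanishes. For $s=0$ it is
the coefficient sequence of $(1-\zeta^p)^n$, which has norm at most $2^n$. Hence
$\sigma_{N^2}(Q_1)\le(2/p)^n=N^{-(1-o(1))\log_2N}$.
\end{remark}

\end{document}
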